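\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{From Local Cubic Convergence to Global Optimality on Statistical Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On exponential families, the dual Riemannian Newton method converges cubically near the solution when the $\alpha$-connection with $\alpha=1/3$ is used. We show that local cubic convergence has global consequences on every regular real-analytic statistical model. First, if Newton's method with some data-independent connection and retraction is faster than quadratic on a set of data of positive measure, then no likelihood of the model with compact superlevel sets has a spurious local maximum. Second, for a connection that gives cubic convergence, a regularized Newton method reaches the \emph{global} optimum to relative accuracy $\epsilon$ in $n\log_3\ln(1/\epsilon)+C$ iterations, where $n$ is the dimension. On a compact model, $C$ is independent of the starting point and of the data, so the bound involves no condition number or spectral gap. We construct such connections on flag, Grassmann and Stiefel manifolds. Finally, we give a model on which this bound holds, whereas Newton-type descent with the Levi--Civita connection, or with any $\alpha$-connection, needs $\Omega(\epsilon^{-1/4})$ iterations.
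\end{abstract}

\begin{IEEEkeywords}
Affine connection; global convergence; information geometry; maximum likelihood; Riemannian optimization; second-order methods
\end{IEEEkeywords}

\section{Introduction}

The analysis of Newton's method is usually divided into two parts. The local part determines the order of convergence near a nondegenerate minimizer. The global part adds a line search, a trust region or a regularizer, and bounds the time needed to approach a stationary point. For a nonconvex objective that point need not be a global minimizer, and the region of fast convergence shrinks as the Hessian becomes ill conditioned.

On a manifold, Newton's method also depends on an affine connection and a retraction~\cite{AMS,Manton}. Every smooth choice gives local quadratic convergence. Smith~\cite{Smith} observed that the order rises to three when the third covariant derivative vanishes at the solution, as it does for the Rayleigh quotient. Zhou, Yano and Sugiyama~\cite{ZYS} formulated the method for dual connections on statistical manifolds. They proved that on an exponential family the connection with $\alpha=1/3$ gives cubic convergence for all data. The same value of $\alpha$ occurs in the reparametrizations of Hougaard~\cite{Hougaard} and Kass~\cite{Kass}. The convergence results of~\cite{ZYS} are local, and that paper goes on to discuss how the connection affects the behavior far from the solution. This raises two questions. Which models can be accelerated by the choice of a connection? Can that choice improve the \emph{global} performance of the method?

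Existing global results do not answer them. Cubic regularization finds an $\epsilon$-stationary point in $O(\epsilon^{-3/2})$ iterations~\cite{NP,CGT,ABBC}. For strict saddle functions, Goyens and Royer~\cite{GR} obtain a much better dependence on $\epsilon$, but their bounds deteriorate with the landscape parameters, which for eigenvalue problems are proportional to the spectral gap. Doikov~\cite{Doikov} obtains a global linear rate without strong convexity for convex quasi-self-concordant functions. Bounds of order $\log\log(1/\epsilon)$ without a condition number are known for particular algebraic problems, such as polynomial root finding~\cite{Renegar} and quadratic minimization on a ball~\cite{Ye}, through algorithms designed for those problems.

In this paper, we show that the local order of convergence, which involves only third derivatives at the solution, governs both the global landscape and the global complexity. Our contributions are as follows.

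\begin{enumerate}
\item \emph{Local order implies global optimality.} If some Newton method is superquadratic on a set of data of positive measure, then the model carries what we call a \emph{cubic connection} (Theorem~\ref{thm:dichotomy}). If a cubic connection exists on any open set, however small, then every second-order stationary point of every coercive negative log-likelihood is a global minimizer (Theorem~\ref{thm:landscape}).

\item \emph{The cubic rate is global and condition-free.} With a cubic connection, a regularized dual Riemannian Newton method attains relative accuracy $\epsilon$ in
\[
n\log_3\ln(1/\epsilon)+C
\]
iterations (Theorem~\ref{thm:rate}). On a compact model, one constant $C$ serves for all starting points and all data, including data with nearly degenerate or nonisolated minimizers.

\item \emph{The choice of connection changes the global complexity.} We give cubic connections for the classical eigenvalue and singular value problems (Proposition~\ref{prop:orbit}). For Gaussian regression on a torus, the bound above holds for an explicit connection, while Newton-type descent with any $\alpha$-connection requires $\Omega(\epsilon^{-1/4})$ iterations (Theorem~\ref{thm:torus}).
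\end{enumerate}

Two ideas come from earlier work. To show that a saddle point does not separate two basins, we deform the objective until the saddle lies on a curve of stationary points. This is the index-one case of the Bott--Samelson construction, as used by Thorbergsson~\cite{Thorbergsson} and Wiesendorf~\cite{Wiesendorf} for taut submanifolds. Regularization in proportion to the gradient norm appears in~\cite{Doikov,GJT}. The latter paper, following~\cite{Xie}, assumes a condition of the type $\|D^3f\|\le L_0+L_1\|Df\|$ and obtains a bound of order $\epsilon^{-3/2}$, up to a logarithm. A cubic connection yields a covariant form of this condition with $L_0=0$, for all data at once.

\section{Preliminaries}

Let $\M$ be a connected real-analytic manifold of dimension $n$, and let $(P_p)_{p\in\M}$ be distributions with positive densities on a sample space $\X$. We write $\ell_x(p)$ for the negative log-density of $P_p$ at $x$. Throughout, we assume the following.
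\begin{enumerate}
\item Each $\ell_x$ is real analytic on $\M$.
\item Under $P_p$, the covector $D\ell_x(p)$ has mean zero and positive definite covariance $g_p$, the Fisher metric.
\item The divergence $h_q(p):=D_{\mathrm{KL}}(P_q\|P_p)$ is finite and smooth on $\M\times\M$, and positive for $p\ne q$. The Hessian of $h_q$ at $q$ is $g_q$.
\end{enumerate}
Norms, inner products and distances refer to $g$. Differentiating the identity $Dh_p(p)=0$ shows that
\begin{equation}
\text{the map } q\mapsto Dh_q(p)\in T_p^*\M \text{ has derivative } -g_p \text{ at } q=p.
\label{eq:mixed}
\end{equation}

Every negative log-likelihood belongs to the linear space
\[
\E:=\operatorname{span}\bigl(\{1\}\cup\{\ell_x:x\in\X\}\bigr).
\]
A function is \emph{coercive} if its sublevel sets are compact, which is automatic when $\M$ is compact. A \emph{second-order stationary point} is a stationary point with positive semidefinite Hessian.

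Statements about the measure of a set of data refer to Lebesgue measure in one of two settings.
\begin{enumerate}
\item[(D1)] $\X$ is a connected real-analytic manifold and $\ell$ is analytic on $\X\times\M$. The data are a sample in $\X^N$ of fixed size $N\ge2n+1$, and $f=\sum_i\ell_{x_i}$.
\item[(D2)] $\X$ is finite. The data are a frequency vector $u\in\R_{>0}^{\X}$, and $f=\sum_xu_x\ell_x$.
\end{enumerate}

For a torsion-free connection $\nabla$ and a function $f$, we write
\[
G_p=\operatorname{grad}f(p),\qquad
\langle H_pu,v\rangle=(\nabla Df)_p(u,v),\qquad
\nu_p=\max\{0,-\lambda_{\min}(H_p)\}.
\]
The self-adjoint operator $H_p$ is the dual Hessian $u\mapsto\nabla^*_u\operatorname{grad}f$ of~\cite[Section~III]{ZYS}. We do not require $\nabla^*$ to be torsion-free.

\begin{definition}[Newton scheme]
A \emph{Newton scheme} on an open set $\U\subset\M$ consists of a smooth torsion-free connection $\nabla$ on $\U$ and a smooth retraction $R$ defined near the zero section of $T\U$. Neither depends on the data. Its iteration map is $\mathcal N_f(p)=R_p(-H_p^{-1}G_p)$. At a nondegenerate stationary point $p^\star\in\U$ of $f$, the scheme is \emph{superquadratic} if
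\[
\dist(\mathcal N_f(p),p^\star)=o(\dist(p,p^\star)^2),
\]
and \emph{cubic} if the left side is $O(\dist(p,p^\star)^3)$.
\end{definition}

The retraction need not be of second order for $\nabla$.

\section{Regularized Dual Riemannian Newton Method}

In this section, we introduce the connections that give cubic convergence, and then the algorithm.

\subsection{Cubic Connections}

In a chart, let $f_2$ and $f_3$ be the tensors of second and third partial derivatives of $f$, and let $\Gamma(u,v)$ be the bilinear map given by the Christoffel symbols.

\begin{definition}[Cubic connection]
A torsion-free connection on a nonempty open set $\U$ is \emph{cubic} if $(f\circ\gamma)'''(0)=0$ for every geodesic $\gamma$ and every $f\in\E$ with $Df(\gamma(0))=0$. In a chart, this says that at every stationary point in $\U$ of every $f\in\E$,
\begin{equation}
f_3(v,v,v)=3f_2(v,\Gamma(v,v))\qquad\text{for all }v.
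\label{eq:cubic}
\end{equation}
\end{definition}

The following computation, in the spirit of~\cite{Smith,ZYS}, explains the name.

\begin{proposition}\label{prop:local}
Let $p^\star$ be a nondegenerate stationary point of $f$, and let $(\nabla,R)$ be a Newton scheme. In a chart, write $R_\xi(\beta)=\xi+\beta-\frac12\Lambda(\beta,\beta)+O(\|\beta\|^3)$ with $\Lambda$ symmetric.
\begin{enumerate}
\item If the scheme is superquadratic at $p^\star$, then \eqref{eq:cubic} holds there with $(2\Gamma+\Lambda)/3$ in place of $\Gamma$.
\item If $f\in\E$, $\nabla$ is cubic and $R$ is of second order for $\nabla$, then the scheme is cubic at $p^\star$.
\end{enumerate}
\end{proposition}

\begin{proof}
Center the chart at $p^\star$ and evaluate all tensors there. At the point $e$,
\begin{align*}
Df[u]&=f_2(e,u)+\tfrac12f_3(e,e,u)+O(\|e\|^3),\\
\nabla Df(w,u)&=f_2(w,u)+f_3(e,w,u)-f_2(e,\Gamma(w,u))+O(\|e\|^2).
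\end{align*}
The Newton direction satisfies $\nabla Df(e+\beta,u)=\nabla Df(e,u)-Df[u]$. Hence $\mathcal N_f(e)=Q(e)+O(\|e\|^3)$, where
\[
2f_2(Q(e),u)=f_3(e,e,u)-2f_2(e,\Gamma(e,u))-f_2(\Lambda(e,e),u).
\]
If $Q=0$, setting $u=e$ gives the first claim. For a second-order retraction, $\Lambda=\Gamma$. The right side is then one third of the derivative of $f_3(e,e,e)-3f_2(e,\Gamma(e,e))$ in the direction $u$, which gives the second claim.
\end{proof}

Call a point $p$ \emph{solvable} if a single symmetric $\Gamma$ satisfies \eqref{eq:cubic} at $p$ for all $f\in\E$ with $Df(p)=0$. Every point in the domain of a cubic connection is solvable.

\begin{lemma}\label{lem:propagate}
Suppose that the solvable points have positive measure. Then there is a cubic connection on an open set $\M_0\subset\M$ whose complement has measure zero. Moreover, $\dim\E\le(n+1)(n+2)/2$, and $h_q\in\E$ for all $q$.
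\end{lemma}

\begin{proof}
A linear functional on $\E$ vanishes on the kernel of $f\mapsto Df(p)$ exactly when it factors through this map. Hence $p$ is solvable exactly when there are symmetric tensors $\Gamma$ and $L$ with
\begin{equation}
f_3(v,v,v)=3f_2(v,\Gamma(v,v))+Df[L(v,v,v)]\qquad\text{for all }f\in\E\text{ and all }v.
\label{eq:system}
\end{equation}
This is a linear system in finitely many unknowns, with coefficients analytic in $p$.

Take a connected chart in which the solvable points have positive measure, and let $m$ be the maximal rank of the coefficient matrix there. Each minor of order $m+1$ of the augmented matrix vanishes at the solvable points, and hence identically. Off the zero set of a nonzero minor of order $m$ of the coefficient matrix, Cramer's rule therefore gives an analytic solution. Since $\M$ is connected, this conclusion passes through overlapping charts to all of $\M$. Condition \eqref{eq:cubic} is affine in $\Gamma$, so a partition of unity combines the local solutions.

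Where \eqref{eq:system} has a smooth solution, the $2$-jet of any $f\in\E$ satisfies a linear differential equation along each ray. If this jet vanishes at one point, then $f$ vanishes nearby, and hence on $\M$. This gives the dimension bound.

Finally, choose points $z_j$ and a basis $e_j$ of $\E$ such that $f=\sum_jf(z_j)e_j$ for all $f\in\E$. Apply this to $\ell_x-\ell_x(q)$ and take the expectation under $P_q$. The result is $h_q=\sum_jh_q(z_j)e_j\in\E$.
\end{proof}

The definition of a cubic connection concerns only stationary points. By linearity, it gives an identity at all points.

\begin{lemma}\label{lem:identity}
If $\nabla$ is cubic on $\U$, there is a smooth tensor field $S$ on $\U$ such that
\begin{equation}
(\nabla_w\nabla Df)(u,v)=Df[S(w,u,v)]\qquad\text{for all }f\in\E.
\label{eq:identity}
\end{equation}
\end{lemma}

\begin{proof}
The left side is symmetric in $u,v$. By the Ricci identity, exchanging $w$ and $u$ changes it by $Df$ applied to a curvature term. It is therefore totally symmetric at a stationary point. Its diagonal there is $(f\circ\gamma)'''(0)=0$, so it vanishes. Thus it factors through $f\mapsto Df(p)$. This map is onto $T_p^*\M$ because $g_p$ is positive definite. As $\E$ is finite dimensional, the factor is unique and smooth in $p$.
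\end{proof}

\subsection{The Algorithm}

By \eqref{eq:identity}, the error of the quadratic model is proportional to the gradient along the step. This suggests cubic regularization~\cite{NP} with a weight that vanishes at second-order stationary points. For a fixed $r>0$, put
\[
\mu_p:=\|G_p\|+r\nu_p.
\]

\begin{algorithm}[h]
\caption{Regularized Dual Riemannian Newton Method}
\label{alg:main}
\begin{algorithmic}[1]
\Require A cubic connection $\nabla$ with exponential map $\exp$, a radius $r>0$, an initial point $p$
\While{$\mu_p>0$}
\State Choose a global minimizer $v\in T_p\M$ of
\[
\langle G_p,v\rangle+\frac12\langle H_pv,v\rangle+\frac{\mu_p}{3r^2}\|v\|^3
\]
\State Update $p\gets\exp_p(v)$
\EndWhile
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} uses no line search and no function values. The minimizer in Line~2 satisfies~\cite[Theorem~3.1]{CGT}
\begin{equation}
(H_p+\lambda I)v=-G_p,\qquad H_p+\lambda I\succeq0,\qquad\lambda=\mu_p\|v\|/r^2.
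\label{eq:optimality}
\end{equation}

\section{Theoretical Properties}

\subsection{Superquadratic Convergence on a Set of Positive Measure}

\begin{theorem}\label{thm:dichotomy}
Assume (D1) or (D2). Suppose that, for a set of data of positive measure, a fixed Newton scheme is superquadratic at some nondegenerate stationary point. Then there is a cubic connection on an open subset of $\M$ of full measure.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:propagate}, it suffices to show that the solvable points have positive measure. The nondegenerate stationary points lie on countably many analytic branches $\hat p:O\to\M$, where $O$ is a connected open set of data and $\hat p(O)$ lies in a chart. Fix a branch on which the scheme is superquadratic for a set of positive measure.

Put $\sigma_p(x)=D\ell_x(p)$. Let $\chi_p(x)$ be the cubic form given by the left side of \eqref{eq:cubic} minus its right side, for $f=\ell_x$ and the coefficients $(2\Gamma+\Lambda)/3$. We first treat (D1). By Proposition~\ref{prop:local}, the sum $\sum_i\chi_{\hat p}(x_i)$ vanishes on a subset of $O$ of positive measure.

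\noindent\textbf{Step 1: The branch is a submersion almost everywhere.}
Say that an index set $I$ \emph{spans} if the images of the $x$-derivatives $D\sigma_p(x_i)$, $i\in I$, span $T_p^*\M$. For fixed $p$, the images of $D\sigma_p(x)$ over all $x\in\X$ span $T_p^*\M$. Otherwise $\sigma_p(x)[v]$ would be constant in $x$ for some $v\ne0$, and $g_p$ would be singular. By analyticity, spanning $n$-tuples are therefore dense in $\X^n$.

Take a point of $O$ at which $\hat p$ has maximal rank, and let $p$ be its image. Nearby, the fiber of $\hat p$ is a manifold whose tangent space is given by $\sum_iD\sigma_p(x_i)\dot x_i=0$. Choose a set $I$ of $n$ indices whose images have the same sum as those of all $N$ indices. The fiber then projects submersively onto the variables outside $I$. Choose a set $J$ of $n$ further indices. By density, $J$ spans at points of the fiber arbitrarily close to the given one. The maximal rank is therefore $n$, and $I$ spans as well. By analyticity, $I$ and $J$ both span, at $p=\hat p$, outside a null subset of $O$.

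\noindent\textbf{Step 2: Solve the equation on a fiber.}
Apply Fubini's theorem in a coordinate box where $\hat p$ is a projection and both $I$ and $J$ span. For a set of $p$ of positive measure, the analytic function $\sum_i\chi_p(x_i)$ vanishes on a subset of positive measure of the fiber in this box. It therefore vanishes on that whole fiber, which is locally the set $\sum_i\sigma_p(x_i)=0$.

Fix such a $p$. At each point of the fiber, Lagrange multipliers give a linear map $L$ with
\[
D\chi_p(x_i)=L\,D\sigma_p(x_i),\qquad i=1,\dots,N.
\]
The variables in $I$ determine $L$. Keep them fixed, and take an index $k\notin I\cup J$, which exists as $N\ge2n+1$. Since $J$ spans, $x_k$ can move freely in an open set while the variables in $J$ keep the sample in the fiber. Hence $\chi_p-L\sigma_p$ is constant on an open subset of $\X$, and so on $\X$. Summing over the sample shows that the constant is zero. Thus $p$ is solvable.

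In (D2), $\hat p$ is a submersion because the covectors $\sigma_p(x)$ span $T_p^*\M$. Its fibers are open subsets of the linear spaces $\{u:\sum_xu_x\sigma_p(x)=0\}$. By Fubini's theorem, for a set of $p$ of positive measure, the linear function $\sum_xu_x\chi_p(x)$ vanishes on a subset of positive measure of this space. It then vanishes on the whole space, so $p$ is solvable.
\end{proof}

\subsection{Absence of Spurious Local Optima}

We now show that a cubic connection on one open set constrains the objective on all of $\M$.

\begin{theorem}\label{thm:landscape}
Suppose that some nonempty open subset of $\M$ carries a cubic connection. Then, for every coercive $f\in\E$, every second-order stationary point of $f$ is a global minimizer.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:propagate}, there is a cubic connection on an open set $\M_0$ of full measure, and all $h_q$ belong to $\E$. Adding nonnegative multiples of the $h_q$ preserves coercivity. Suppose that $p$ is a second-order stationary point of $f$ but not a global minimizer.

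\noindent\textbf{Step 1: Reduce to a generic objective.}
After adding a small positive multiple of $h_p$, the point $p$ is a nondegenerate local minimizer that is still not global. The existence of such a minimizer persists under small perturbations in $\E$.

Let $h_{q_1},\dots,h_{q_d}$ span the same space as all the $h_q$, and put $f_t=f+\sum_it_ih_{q_i}$. By \eqref{eq:mixed}, their differentials span every cotangent space. Hence
\[
\Sigma=\{(z,t)\in\M\times\R^d:Df_t(z)=0\}
\]
is a $d$-dimensional manifold, and its projection to $\M$ is a submersion. The part of $\Sigma$ over $\M\setminus\M_0$ is therefore null, and so is its image in $\R^d$. Together with Sard's theorem, this shows that for almost every $t$, the function $f_t$ is Morse and has all its stationary points in $\M_0$. Choose such a $t$ with small positive entries, and rename $f_t$ as $f$.

\noindent\textbf{Step 2: Find a saddle that separates two basins.}
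A sublevel set just above the value of the nonglobal minimizer is disconnected. Since $\M$ is connected, two components must merge as the level increases. For a coercive Morse function, components can merge only when a handle of index one is attached. There is therefore a stationary point $z$ of index one, with value $c=f(z)$, such that the two local components of $\{f<c\}$ at $z$ lie in different components of $\{f<c\}$.

\noindent\textbf{Step 3: Deform the saddle into a curve of stationary points.}
Let $-\tau$ be the negative eigenvalue of $H_z$, with eigenvector $v$, and put $\tilde f=f+\tau h_z\in\E$. Then $\tilde f(z)=c$, $D\tilde f(z)=0$, and the Hessian of $\tilde f$ at $z$ has kernel $\R v$.

Let $\gamma$ be the geodesic of the cubic connection with $\gamma(0)=z$ and $\dot\gamma(0)=v$. By \eqref{eq:identity}, the covector field $\omega(t)=D\tilde f(\gamma(t))$ satisfies
\[
\frac{D^2\omega}{dt^2}=\omega[S(\dot\gamma,\dot\gamma,\cdot)],\qquad\omega(0)=0,\qquad\frac{D\omega}{dt}(0)=0.
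\]
This equation is linear, so $\omega=0$. Thus $\gamma$ lies in the set
\[
Z=\{q\in\M:D\tilde f(q)=0,\ \tilde f(q)=c\}.
\]
The Hessian of $\tilde f$ at $z$ has rank $n-1$. By the implicit function theorem, $Z$ is contained in a smooth curve near $z$. Hence $Z$ coincides with an arc of $\gamma$ near $z$.

\noindent\textbf{Step 4: Join the two basins below the saddle.}
The set $Z$ is real analytic, and it is compact because $\tilde f$ is coercive. By Lemma~\ref{lem:bridge} in the Appendix, the two halves of the arc are joined by a path in $Z\setminus\{z\}$. On this set,
\[
f=c-\tau h_z<c.
\]
The two halves leave $z$ in the directions $\pm v$, so they enter the two local components of $\{f<c\}$. This contradicts the choice of $z$.
\end{proof}

Since Theorem~\ref{thm:landscape} applies to all data, it also has a quantitative form.

\begin{corollary}\label{cor:error}
Let $\nabla$ be cubic on $\U$, and let $K\subset\U$ be compact. There is a constant $C$ such that every coercive $f\in\E$ satisfies
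\[
f(p)-f(q)\le C(\|G_p\|+\nu_p)\qquad\text{for all }p,q\in K.
\]
\end{corollary}

\begin{proof}
By \eqref{eq:mixed}, the inverse function theorem and compactness, there are $c>0$ and a compact set $K_1$ such that every covector of norm $c$ at a point $p\in K$ equals $Dh_z(p)$ for some $z\in K_1$. Choose $z$ so that $w=(\|G_p\|/c)h_z$ satisfies $Dw(p)=-Df(p)$. The values of $w$ on $K$ and its Hessian at $p$ are bounded by $C'\|G_p\|$, with $C'$ independent of $f$ and $p$.

Put $\tau=\nu_p+C'\|G_p\|$. Then $p$ is a second-order stationary point of the coercive function $f+w+\tau h_p\in\E$. Since $w\ge0$, Theorem~\ref{thm:landscape} gives $f(p)\le f(q)+w(q)+\tau h_p(q)$, which proves the claim.
\end{proof}

\section{Convergence Analysis}

In this section, we bound the number of iterations of Algorithm~\ref{alg:main} uniformly over the data. If the algorithm stops, we extend its sequence of iterates as a constant.

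\begin{theorem}\label{thm:rate}
Let $\nabla$ be cubic on $\U$, and let $K\subset\U$ be compact. For every sufficiently small $r>0$, there is a constant $C$ with the following property. Let $f\in\E$ be coercive, let $p_0$ satisfy $\{f\le f(p_0)\}\subset K$, and let $0<\epsilon\le1/e$. Then $f$ is nonincreasing along the iterates of Algorithm~\ref{alg:main}, and
\[
f(p_k)-\min_{\M}f+\mu_{p_k}\le\epsilon\,\mu_{p_0}\qquad\text{for all }k\ge n\log_3\ln(1/\epsilon)+C.
\]
The threshold for $r$ and the constant $C$ do not depend on $f$, $p_0$ or $\epsilon$.
\end{theorem}

For compact $\M$, the quantity $\max f-\min f$ is a norm on the finite-dimensional space $\E/\R$, so it bounds $\mu_{p_0}$ up to a constant. We obtain the following consequence.

\begin{corollary}\label{cor:compact}
Let $\M$ be compact, let $\nabla$ be cubic on $\M$, and let $r>0$ be sufficiently small. There is a constant $C$ such that, for all $f\in\E$, all $p_0\in\M$ and all $0<\epsilon\le1/e$,
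\[
f(p_k)-\min f\le\epsilon\,(\max f-\min f)\qquad\text{for all }k\ge n\log_3\ln(1/\epsilon)+C.
\]
\end{corollary}

We begin with estimates along a geodesic. Fix a compact neighborhood $K'\subset\U$ of $K$. Write $\lambda_1(p)\le\dots\le\lambda_n(p)$ for the eigenvalues of $H_p$.

\begin{lemma}\label{lem:geodesic}
There are $\kappa,r_0>0$ with $\kappa r_0^2\le1/4$ and the following property. Let $f\in\E$, $p\in K'$, $\|v\|\le r_0$ and $q=\exp_p(v)$. Then there are a number $A\ge0$ and a vector $\bar G\in T_p\M$ such that
\begin{gather}
A\le2(\|G_p\|+\|H_pv\|),\qquad A\le4(\|G_p\|+\|G_q\|),\label{eq:A}\\
\bigl|f(q)-f(p)-\langle G_p,v\rangle-\tfrac12\langle H_pv,v\rangle\bigr|\le\tfrac16\kappa\|v\|^3A,\label{eq:value}\\
\|\bar G-G_p-H_pv\|\le\tfrac12\kappa\|v\|^2A,\qquad\tfrac12\|G_q\|\le\|\bar G\|\le2\|G_q\|,\label{eq:gradient}\\
\lambda_j(q)=c_j(\lambda_j(p)+e_j)\quad\text{with }\tfrac14\le c_j\le4,\quad|e_j|\le\kappa\|v\|A.\label{eq:spectrum}
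\end{gather}
\end{lemma}

\begin{proof}
For small $r_0$, the geodesics $\exp_p(tv)$, $0\le t\le1$, stay in a compact subset of $\U$, and their parallel transports $\Pi_t$ satisfy $\|\Pi_t^{\pm1}\|\le2$. Define $G(t)\in T_p\M$ and a self-adjoint operator $H(t)$ on $T_p\M$ by
\[
\langle G(t),u\rangle=Df[\Pi_tu],\qquad\langle H(t)u,w\rangle=\nabla Df(\Pi_tu,\Pi_tw).
\]
Then $G'(t)=H(t)v$. By \eqref{eq:identity}, $\|H'(t)\|\le\kappa\|v\|\|G(t)\|$ with $\kappa$ independent of $f$. Decrease $r_0$ so that $\kappa r_0^2\le1/4$.

Put $A=\max_t\|G(t)\|$ and $\bar G=G(1)$, so that $\|G''(t)\|\le\kappa\|v\|^2A$. Taylor's formula gives \eqref{eq:value}, \eqref{eq:gradient} and $A\le\|G_p\|+\|H_pv\|+A/8$. Comparing $G(t)$ with its linear interpolant gives $A\le\max\{\|G(0)\|,\|G(1)\|\}+A/32$. These two inequalities imply \eqref{eq:A}.

Finally, $\|H(1)-H_p\|\le\kappa\|v\|A$. By the min--max principle, the ordered eigenvalues of $H(1)$ and $H_p$ differ by at most this amount, and those of $H_q$ and $H(1)$ differ by factors in $[1/4,4]$. This is \eqref{eq:spectrum}.
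\end{proof}

None of these error terms involves $\|H_p\|$. A step of fixed length along a flat direction is therefore accurate, however stiff the other directions are.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Choose $0<\delta\le r_0/4$ with two properties. The closed $\delta$-neighborhood of $K$ lies in $K'$, and every $q$ within distance $2\delta$ of a point $p\in K'$ has the form $\exp_p(u)$ with $\|u\|\le2\dist(p,q)$. Fix $r\le\delta/2$. We write $X\lesssim Y$ if $X\le CY$ for a constant that depends only on the model, $\nabla$, $K$ and $r$. Put $f^\star=\min_{\M}f$.

\noindent\textbf{Step 1: Establish uniform linear convergence.}
Let $p\in K$ be an iterate with $\mu=\mu_p>0$, let $p_+=\exp_p(v)$ be the next iterate, and put $s=\|v\|/r$. In \eqref{eq:optimality} we have $\lambda=\mu s/r\ge\nu_p$ and $(\lambda-\nu_p)\|v\|\le\|G_p\|$. Thus $\mu s^2\le\|G_p\|+r\nu_ps$, which forces $s\le1$. In particular, $\dist(p,p_+)\le2r\le\delta$. Equation \eqref{eq:optimality} also gives
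\[
\|G_p+H_pv\|=\mu s^2,\qquad\langle G_p,v\rangle+\tfrac12\langle H_pv,v\rangle\le-\tfrac12\lambda\|v\|^2=-\tfrac12r\mu s^3.
\]
Hence $A\le6\mu$ in Lemma~\ref{lem:geodesic}. Using $\kappa r^2\le1/4$ in \eqref{eq:value}--\eqref{eq:spectrum}, we obtain
\begin{equation}
f(p_+)\le f(p)-\tfrac14r\mu s^3,\qquad\|G_{p_+}\|\le4\mu s^2,\qquad r\nu_{p_+}\le10\mu s.
\label{eq:step}
\end{equation}
So the iterates stay in $K$, and $\mu_{p_+}\le14\mu s$.

Define
\[
\Psi(p)=f(p)-f^\star+\rho\mu_p,\qquad\rho=10^{-5}r.
\]
By \eqref{eq:step},
\[
\Psi(p_+)-\Psi(p)\le\mu\bigl(-\tfrac14rs^3+14\rho s-\rho\bigr)\le-\tfrac12\rho\mu.
\]
The last inequality is immediate if $s\le1/28$, and follows from $14\rho\le rs^2/4$ otherwise. Since $K$ contains the global minimizers, Corollary~\ref{cor:error} gives $\mu_p\lesssim\Psi(p)\lesssim\mu_p$ on $K$. Writing $\Psi_k=\Psi(p_k)$, we conclude that
\begin{equation}
\Psi_{k+1}\le(1-\eta)\Psi_k
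\label{eq:linear}
\end{equation}
for a constant $\eta>0$ independent of $f$.

\noindent\textbf{Step 2: Compare an iterate with a nearby point.}
We claim that every point $z$ with $d:=\dist(p,z)\le\delta$ satisfies
\begin{equation}
\mu_{p_+}\lesssim d^2\mu_p+\mu_z.
\label{eq:compare}
\end{equation}
Since $\mu_{p_+}\le14\mu$, we may assume that $\mu_z\le\mu$. Put $\theta=d+\sqrt{\mu_z/\mu}$, and write $z=\exp_p(u)$ with $\|u\|\le2d$. On this geodesic, the second bound in \eqref{eq:A} gives $A\lesssim\mu$. By \eqref{eq:gradient} and \eqref{eq:spectrum},
\[
\|G_p+H_pu\|\lesssim\mu_z+d^2\mu\le\mu\theta^2,\qquad\nu_p\lesssim\mu_z+d\mu\le\mu\theta.
\]
If $\lambda\le2\nu_p$, then $s=r\lambda/\mu\lesssim\theta$. Otherwise $H_p\succeq-\frac\lambda2I$, so that $\|(H_p+\lambda I)^{-1}H_p\|\le1$ and $\|(H_p+\lambda I)^{-1}\|\le2/\lambda$. From
\[
v=(H_p+\lambda I)^{-1}\bigl(H_pu-(G_p+H_pu)\bigr)
\]
we then get
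\[
\mu s^2=\lambda\|v\|\le\lambda\|u\|+2\|G_p+H_pu\|\lesssim\mu s\theta+\mu\theta^2,
\]
and again $s\lesssim\theta$. In both cases, \eqref{eq:step} gives $\|G_{p_+}\|\lesssim d^2\mu+\mu_z$. Finally, $\dist(z,p_+)\le2\delta$. Applying \eqref{eq:A} and \eqref{eq:spectrum} to the geodesic from $z$ to $p_+$ gives $\nu_{p_+}\lesssim\mu_z+\|G_{p_+}\|$. This proves \eqref{eq:compare}.

\noindent\textbf{Step 3: Move a comparison point along the flat directions.}
The minimizer may be far from $p$, so we construct other comparison points. For $0<a<b\le\infty$, call $z$ \emph{$(a,b)$-split} if $\|G_z\|\le a$ and every eigenvalue of $H_z$ lies in $[-a,a]\cup[b,\infty)$. Such a point has $\mu_z\lesssim a$.

We claim that there is a constant $C_1>1$ with the following property. If $z\in K'$ is $(a,b)$-split, $b>C_1^2a$ and $\dist(q,z)\le2\delta$, then there is a $(C_1a,b/C_1)$-split point $z'$ with
\begin{equation}
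\dist(q,z')\le C_1(a+\|G_q\|)/b.
\label{eq:slide}
\end{equation}
Write $q=\exp_z(u)$. By \eqref{eq:A} and \eqref{eq:gradient}, $\|H_zu\|\lesssim a+\|G_q\|$. Decompose $u=u'+u''$ orthogonally, with $u'$ belonging to the eigenvalues in $[-a,a]$ and $u''$ to those in $[b,\infty)$. Then $\|u''\|\lesssim(a+\|G_q\|)/b$.

Put $z'=\exp_z(u')$. The maps $\exp_z$, $z\in K'$, are uniformly Lipschitz on balls of radius $r_0$, which gives \eqref{eq:slide}. On the geodesic from $z$ to $z'$, the first bound in \eqref{eq:A} gives $A\lesssim a$, since $\|H_zu'\|\le ar_0$. By \eqref{eq:gradient}, $\|G_{z'}\|\lesssim a$. By \eqref{eq:spectrum}, each eigenvalue of $H_{z'}$ is either $O(a)$ in absolute value or at least $(b-O(a))/4$. This proves the claim.

\noindent\textbf{Step 4: Establish a cubic recursion inside a spectral gap.}
We claim that there are constants $c>0$ and $C_2\ge1$ with the following property. Suppose that $k\le T$, that $0<\Psi_T\le a\le\Psi_k\le cb$, and that $H_{p_T}$ has no eigenvalue in $(a,b)$, where $b=\infty$ is allowed. Then
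\begin{equation}
\Psi_{k+1}\le C_2\bigl(\Psi_k^3/b^2+a\bigr).
\label{eq:recursion}
\end{equation}

Partition $K$ into $m$ cells of diameter at most $\delta$, with $m$ independent of $f$. Starting from the index $k$, jump to the last index not exceeding $T$ whose iterate lies in the current cell. If this index is less than $T$, advance by one and repeat. No cell is used twice. We obtain indices
\[
k=k_0\le k_1\le\dots\le k_l=T,\qquad l\le2m,
\]
whose consecutive iterates are at distance at most $\delta$. By \eqref{eq:linear}, each of these iterates has gradient norm $\lesssim\Psi_k$.

Since $\mu_{p_T}\lesssim a$, the point $z_l=p_T$ is $(C_0a,b)$-split for a constant $C_0\ge1$, provided $c$ is small. For $i=l,\dots,1$, apply Step~3 to $z=z_i$ and $q=p_{k_{i-1}}$, and call the result $z_{i-1}$. There are at most $2m$ applications. Each $z_i$ is therefore $(C_1^{2m}C_0a,\,b/C_1^{2m})$-split, and
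\[
\dist(p_{k_i},z_i)\lesssim\Psi_k/b\le c.
\]
Since also $a\le cb$, a sufficiently small $c$ guarantees the required separation of the two thresholds and keeps each of these distances below $\delta$. The latter gives $z_i\in K'$ and $\dist(p_{k_{i-1}},z_i)\le2\delta$, so every application of Step~3 is valid.

The last point satisfies $\mu_{z_0}\lesssim a$ and $\dist(p_k,z_0)\lesssim\Psi_k/b$. Now \eqref{eq:compare} gives \eqref{eq:recursion}.

\noindent\textbf{Step 5: Count the iterations.}
We may assume that $\Psi_0>0$. Let $T$ be the last index with $\Psi_T>\epsilon\Psi_0$, which exists by \eqref{eq:linear}. Cut the interval $[\Psi_T,\Psi_0]$ at the eigenvalues of $H_{p_T}$ in its interior. This gives at most $n+1$ intervals $[a,b]$, each with $a/b>\epsilon$. We count the indices $k\le T$ with $\Psi_k\in[a,b]$.

Put $y_k=\sqrt{2C_2}\,\Psi_k/b$. By \eqref{eq:linear}, after $O(1)$ of these indices we have $\Psi_k\le cb$ and $y_k\le1/e$. From then on, \eqref{eq:recursion} gives
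\[
y_{k+1}\le y_k^3\qquad\text{or}\qquad\Psi_{k+1}\le2C_2a.
\]
After $j$ consecutive steps of the first kind, $y\le\exp(-3^j)$. Since $y>\epsilon$ inside the interval, at most $\log_3\ln(1/\epsilon)+1$ such steps start there. Once the second alternative occurs, \eqref{eq:linear} takes $\Psi$ below $a$ in $O(1)$ further steps. Each interval therefore accounts for at most $\log_3\ln(1/\epsilon)+O(1)$ indices.

If there are $n+1$ intervals, every eigenvalue is a cut point. In the top interval we may then take $b=\infty$ in \eqref{eq:recursion}, so it accounts for only $O(1)$ indices. In all cases,
\[
T\le n\log_3\ln(1/\epsilon)+O(1).
\]
For $k>T$ we have $f(p_k)-f^\star+\mu_{p_k}\lesssim\Psi_k\le\epsilon\Psi_0\lesssim\epsilon\mu_{p_0}$. Replacing $\epsilon$ by a constant multiple changes the bound on $T$ by $O(1)$, which completes the proof.
\end{proof}

\section{Examples}

\subsection{Example 1: Full and Curved Exponential Families}

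In an exponential family with potential $\psi$, every $f\in\E$ is a multiple of $\psi$ plus an affine function of the natural parameter. In these coordinates the $\alpha$-connection satisfies $f_2(v,\Gamma(v,v))=\frac{1-\alpha}{2}f_3(v,v,v)$. Thus \eqref{eq:cubic} holds for $\alpha=1/3$, in agreement with~\cite{ZYS}.

Now consider the Behrens--Fisher model of two independent normal variables with common mean $m$ and unknown variances. Here $n=3$ and $\dim\E=6$, so the dimension bound in Lemma~\ref{lem:propagate} is no obstruction. For sample means $\bar x_i$ and sample variances $s_i^2>0$, the objective is coercive. Minimizing over the variances leaves, up to constants,
\[
\ln\bigl(s_1^2+(\bar x_1-m)^2\bigr)+\ln\bigl(s_2^2+(\bar x_2-m)^2\bigr).
\]
If $s_1\ll s_2\ll|\bar x_1-\bar x_2|$, this function has two local minima with different values; see also~\cite{Drton}. By Theorems~\ref{thm:dichotomy} and~\ref{thm:landscape}, for every $N\ge7$ and every Newton scheme, superquadratic convergence has probability zero. A single data set with a spurious optimum thus rules out acceleration for almost all data sets.

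\subsection{Example 2: Eigenvalue and Singular Value Problems}

Let $\M$ be an orbit of a compact connected Lie group acting orthogonally on a Euclidean space, and let $P_p=\mathcal N(p,I)$. Then $\E$ consists of the affine functions, and $g$ is the induced metric, with Levi--Civita connection $\nabla^{\mathrm{LC}}$.

Fix an invariant inner product on the Lie algebra, and let $\mathfrak m_p$ be the orthogonal complement of the isotropy algebra at $p$. The curves $e^{t\Omega}p$ with $\Omega\in\mathfrak m_p$ are the geodesics of a torsion-free connection $\nabla^{\mathrm c}$, the Levi--Civita connection of the normal homogeneous metric.

\begin{proposition}\label{prop:orbit}
If $\mathfrak m_p$ maps the normal space at $p$ into $T_p\M$, then $\frac23\nabla^{\mathrm c}+\frac13\nabla^{\mathrm{LC}}$ is cubic on $\M$.
\end{proposition}

\begin{proof}
Let $\Omega\in\mathfrak m_p$, and split $\Omega^2p=w+w^\perp$ into tangential and normal parts. Choose $\Xi\in\mathfrak m_p$ with $\Xi p=-w/6$, and put $\gamma(t)=e^{t\Omega+t^2\Xi}p$. Its acceleration at $t=0$ is $-w/3$ for $\nabla^{\mathrm c}$ and $2w/3$ for $\nabla^{\mathrm{LC}}$. It therefore agrees to second order with a geodesic of the stated connection. At a stationary point of $f$, the value $(f\circ\gamma)'''(0)$ depends only on the $2$-jet of $\gamma$. The coefficient of $t^3$ in $\gamma(t)$ is
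\[
\tfrac16\Omega^3p+\tfrac12(\Omega\Xi+\Xi\Omega)p=\tfrac16\Omega w^\perp+\tfrac12[\Xi,\Omega]p\in T_p\M.
\]
Hence $(f\circ\gamma)'''(0)=0$ for every affine $f$ that is stationary at $p$.
\end{proof}

The hypothesis is a known property of isotropy representations of symmetric spaces (cf.~\cite{OS}). There, two normal vectors $a,b$ commute with $p$, so $[a,b]$ lies in the isotropy algebra, and $\langle[\Omega,a],b\rangle=\pm\langle\Omega,[a,b]\rangle=0$.

This covers symmetric matrices with prescribed eigenvalues, that is, flag and Grassmann manifolds. It also covers rectangular matrices with prescribed singular values, including Stiefel manifolds. Corollary~\ref{cor:compact} therefore applies to the maximization of $\operatorname{tr}(X^\top p)$ on each of these manifolds, uniformly over all data matrices $X$ and with no assumption on their spectral gaps.

\subsection{Example 3: Separation from the $\alpha$-Connections}

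Let $\M\subset\R^3$ be the torus
\[
p(\phi,\vartheta)=(w\cos\vartheta,\ w\sin\vartheta,\ \sin\phi),\qquad w=2+\cos\phi,
\]
and let $P_p=\mathcal N(p,I)$. The Fisher metric is $d\phi^2+w^2d\vartheta^2$. The third moments of the score vanish, so every $\alpha$-connection equals $\nabla^{\mathrm{LC}}$.

Call $p_{k+1}=R_{p_k}(v_k)$ a \emph{Newton-type descent sequence} if, for all $k$,
\[
f(p_{k+1})\le f(p_k)\qquad\text{and}\qquad\langle G_{p_k},v_k\rangle+\tfrac12\langle H_{p_k}v_k,v_k\rangle\le0.
\]
The accepted steps of the standard trust-region and adaptive cubic regularization methods have this form. So do the steps of Algorithm~\ref{alg:main} with a cubic connection.

\begin{theorem}\label{thm:torus}
The following hold on the torus.
\begin{enumerate}
\item The torsion-free connection with geodesic equations $\phi''=0$ and $(w\vartheta')'=0$ is cubic. With this connection, Algorithm~\ref{alg:main} attains $f-\min f\le\epsilon(\max f-\min f)$ within $2\log_3\ln(1/\epsilon)+C$ iterations, for all data and all starting points.
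\item Let $R$ be any second-order retraction for $\nabla^{\mathrm{LC}}$. There are $c,r_1>0$ such that, for every small $\epsilon$, there are data and a starting point for which every Newton-type descent sequence for $(\nabla^{\mathrm{LC}},R)$ with $\|v_k\|\le r_1$ needs at least $c\epsilon^{-1/4}$ iterations to attain the same accuracy.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: Verify the connection.}
Put $\zeta=we^{i\vartheta}$. Since $\|p\|^2=5+4\cos\phi$, the space $\E$ consists of the real affine functions of $\Phi=(\zeta,\cos\phi,\sin\phi)$. Along any curve,
\[
\operatorname{Re}(e^{-i\vartheta}\zeta''')=w'''-3\vartheta'(w\vartheta')'.
\]
Along a geodesic of the stated connection, $\Phi'''$ is therefore $-(\phi')^3\partial_\phi\Phi$ plus a multiple of $\partial_\vartheta\Phi$. Hence the connection is cubic, and Corollary~\ref{cor:compact} applies.

\noindent\textbf{Step 2: Choose the data.}
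Put $\tau=12\epsilon$ and $y=\phi-3\pi/4$. For the observation $(\tau,0,2)$, the objective is, up to an additive constant,
\[
f=2\sqrt2\,(1-\cos y)-\tau w\cos\vartheta.
\]
Start at $y=0$, $\vartheta=\pi/2$, where $f=0$. All iterates have $f\le0$, and hence $|y|\lesssim\sqrt\tau$. For small $\tau$ we have $\min f\le-\tau$ and $\max f-\min f\le6$. The required accuracy thus forces $f\le-\tau/2$, and so $\cos\vartheta\ge1/6$. The iterates must therefore travel a distance bounded below by a positive constant.

\noindent\textbf{Step 3: Bound the length of each step.}
Write $v=(v_y,v_\vartheta)$. At an iterate,
\[
\langle G,v\rangle=2\sqrt2\,v_y\sin y+O(\tau\|v\|),\qquad\langle Hv,v\rangle=2\sqrt2\,v_y^2\cos y+O(\sqrt\tau\|v\|^2).
\]
Since the quadratic model does not increase, $v_y^2\lesssim\sqrt\tau|v_y|+\tau+\sqrt\tau\|v\|^2$. Hence
\[
|v_y|\lesssim\sqrt\tau+\tau^{1/4}\|v\|.
\]
The Levi--Civita geodesics satisfy $\phi''=-w\sin\phi\,(\vartheta')^2$. The next iterate therefore has
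\[
y_+=y+v_y-\tfrac12w\sin\phi\;v_\vartheta^2+O(\|v\|^3).
\]
Both $y$ and $y_+$ are $O(\sqrt\tau)$, and $w\sin\phi$ is bounded away from zero near $y=0$. Combining these estimates gives
\[
\|v\|^2\lesssim v_y^2+v_\vartheta^2\lesssim\sqrt\tau+\tau^{1/4}\|v\|+\|v\|^3.
\]
For small $r_1$ the last term can be absorbed, and $\|v\|\lesssim\tau^{1/4}$. With Step~2, this proves the lower bound.
\end{proof}

\section{Discussion}

The torus shows why the connection matters globally. For nearly degenerate data, the objective has a long and narrow valley. Levi--Civita geodesics leave this valley, so a descent method must take short steps. For a cubic connection, \eqref{eq:identity} forces a geodesic that starts along a valley to remain in it, and this holds for the valleys of all data sets simultaneously. The same fact produces the curve of stationary points in Theorem~\ref{thm:landscape} and the comparison points in Theorem~\ref{thm:rate}.

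The results have the following limits. The converse of Theorem~\ref{thm:landscape} is false: the logistic location model has strictly convex losses, but they have distinct complex singularities, so $\E$ is infinite dimensional and there is no cubic connection. Theorem~\ref{thm:dichotomy} produces a connection only outside a null set. This suffices for Theorem~\ref{thm:landscape}, whereas Theorem~\ref{thm:rate} needs the connection on a neighborhood of the initial sublevel set. The cubic connections in our examples are defined everywhere.

Theorem~\ref{thm:rate} counts iterations with exact subproblem solutions and exact geodesics. Its constant $C$ depends on a covering number of $K$, and we do not show that it is polynomial in $n$. The lower bound in Theorem~\ref{thm:torus} concerns descent methods with bounded steps, and does not cover nonmonotone methods.

\section{Conclusion}

We have shown that a connection which makes Newton's method cubically convergent also controls the global estimation problem. Its existence on one open set excludes spurious local minima for every coercive negative log-likelihood. When it is defined on a compact model, a regularized dual Riemannian Newton method finds the global optimum in $n\log_3\ln(1/\epsilon)+C$ iterations, uniformly over the data and the starting point. On the torus, Newton-type descent with the Levi--Civita connection needs polynomially many iterations in $1/\epsilon$, so the choice of connection changes the global complexity as well as the local order.

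\section{Appendix}

We use two classical facts. A compact real-analytic subset of a real-analytic manifold has a finite triangulation~\cite{Loj}. In such a set, the link of every point has even Euler characteristic~\cite{Sullivan}.

\begin{lemma}\label{lem:bridge}
Let $Z$ be a compact real-analytic set that coincides with a smooth open arc near a point $z$. Then the two halves of this arc are joined by a path in $Z\setminus\{z\}$.
\end{lemma}

\begin{proof}
Triangulate $Z$ with $z$ as a vertex, so that exactly two edges meet $z$. The link of an interior point of a simplex $\sigma$ is the join of $\partial\sigma$ with the simplicial link of $\sigma$. Since $\partial\sigma$ has even Euler characteristic, the simplicial link has even Euler characteristic too. Hence every simplex is a proper face of an even number of simplices.

Suppose that the two edges at $z$ lead into different components of $Z\setminus\{z\}$, and let $Y$ be the closure of one of these components. Count the pairs $\sigma\subsetneq\sigma'$ of nonempty simplices of $Y$. Each $\sigma'$ has $2^{\dim\sigma'+1}-2$ proper nonempty faces, so the count is even. On the other hand, the vertex $z$ is a proper face of exactly one simplex of $Y$. Every other simplex of $Y$ has the same cofaces in $Y$ as in $Z$, and so has an even number of them. The count is therefore odd, a contradiction.
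\end{proof}

\end{document}
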